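# Time Series Generation beyond the Follow-up Window: Sharp Horizons for Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longitudinal study follows $n$ subjects for $T$ steps, and one wants to generate the next $S$ images of a subject, with $S$ much larger than $T$. We determine how large $S$ can be when every subject has its own Markov dynamics. Suppose the transition density is bounded above and below, and is an unknown, nondegenerate, $\beta$-smooth function of an unobserved finite-dimensional variable. Once $n$ exceeds a power of $T$, the joint law of the future can be generated consistently in total variation up to a horizon of order $(T\min\{T,\log n\})^\beta$, and no further. For an arbitrary population on an unknown set of finite doubling dimension, the same law holds with exponent one. On a finite state space we remove all assumptions on the dynamics, including mixing. The law of $T$ steps then approximately determines the law of $o(T^2)$ steps, and this range is optimal.

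## 1 Introduction

Brain aging takes decades, while imaging studies record a few scans per person. A generative model of aging is therefore most useful at times its training sequences never reach.

Li, Wu and Feng (2024) learn an iterative generator $\widehat X_{t+1}=g(\eta_t,\widehat X_t)$ that aims to match the joint law of the next $S$ images. Their panel theory holds $S$ fixed and requires all subjects to share one transition law. People age differently, however, and a shared Markov generator forgets whom it is generating. The usual remedy in video generation is a second random input $\xi$, drawn once per sequence (Tulyakov et al., 2018):
$$
\widehat X_{t+1}=g(\eta_t,\widehat X_t,\xi). \tag{1}
$$
The output of (1) is a mixture of Markov chains (Diaconis and Freedman, 1980). We ask how far past the observed window such a generator can be trusted.

Finite mixtures of Markov chains and of product laws have a developed theory (Kasahara and Shimotsu, 2009; Wei and Nguyen, 2022; Kausik et al., 2023). With unrestricted heterogeneity, short panels in general identify only certain features of the population (Browning and Carro, 2014; Botosaru and Powell, 2026).

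The closest quantitative results concern conditionally independent observations. For $n$ coins tossed $T$ times each, Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases at the Wasserstein rate $\max\{1/T,1/\sqrt{T\log n}\}$, for $T$ up to a power of $n$. For coins, our Theorem 1 is essentially a reformulation of those bounds. Li et al. (2015) treat mixtures of discrete distributions supported on a low-dimensional linear space. A logarithmic gain in range is also familiar from the unseen species problem (Orlitsky et al., 2016).

In this paper the observations are dependent, the state space is general, and the dependence on $\xi$ is nonlinear and unknown. If that dependence is $\beta$-smooth and nondegenerate, we show that the horizon is
$$
S^*\asymp\big(T\min\{T,\log n\}\big)^{\beta}. \tag{2}
$$
The minimax error tends to zero when $S/S^*\to0$ and to one when $S/S^*\to\infty$. The upper bound is an inequality between models, so it applies to any generator in the class that fits the observed window, however it was trained.

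We also prove a $T^2$ horizon for arbitrary mixtures of finite-state chains. This covers absorbing disease stages and transitions too rare to occur in a typical record. To our knowledge, neither (2) nor this result was known.

The main tool is an estimator carrying a signed random weight. Under the weighted law it locates a subject's kernel more precisely than any ordinary estimator can. The construction combines local moment matching (Han et al., 2018), tilted transfer operators (Nagaev, 1957) and testing on nets (Birgé, 1983). Treating bounded polynomials as outcome probabilities is borrowed from quantum query complexity (Beals et al., 2001; Brassard et al., 2002).

Section 2 sets up the generator and its estimator. Section 3 establishes (2). Section 4 treats lag-$k$ series, and Section 5 treats chains without mixing. Proofs are in the appendix.

## 2 Existence and estimation

Let $(\mathcal X,\mu)$ be a standard Borel probability space. Densities are taken with respect to $\mu$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. Fix $B\ge2$, and let $\mathcal K$ be the set of transition densities with $1/B\le p(x,y)\le B$.

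A *population* is a law for a pair $(q,p)$, where $q\le B$ is a baseline density and $p\in\mathcal K$. Given $(q,p)$, a subject starts at $X_0\sim q$ and moves by $X_{t+1}\sim p(X_t,\cdot)$. Write $\Pi$ for the law of $p$ and $M_t$ for the law of $(X_0,\dots,X_t)$. Primes denote a second population.

Index the pairs as $(q_\xi,p_\xi)$. Noise outsourcing (Kallenberg, 2021) gives a measurable $g$ with $g(\eta,x,\xi)\sim p_\xi(x,\cdot)$ for Gaussian $\eta$. Drawing $\xi$ from its posterior given $X_0,\dots,X_T$ and iterating (1) reproduces the conditional law of the future exactly.

The data consist of $n$ independent training sequences and one further subject, all observed up to time $T\ge2$. For that further subject, the risk of a generator is
$$
\mathcal R=\mathbb E\,\mathrm{TV}\Big(\mathrm{Law}(\widehat X_{T+1},\dots,\widehat X_{T+S}\mid\text{data}),\ \mathrm{Law}(X_{T+1},\dots,X_{T+S}\mid X_0,\dots,X_T)\Big).
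$$

**Assumption 1.** $\Pi$ is carried by a set $\Theta\subset\mathcal K$ whose intersection with any $L^2$ ball can be covered by $K_0$ balls of half the radius.

**Example 1.** Suppose $p_\theta(x,y)\propto\exp\{\phi_0(x,y)+\theta^\top\phi(x,y)\}$ lies in $\mathcal K$. The features are arbitrary and shared, for instance the output of a deep network, and $\theta\in\mathbb R^d$ is a subject-specific last layer with any distribution. The map $p\mapsto\log p-\int\log p(\cdot,y)\,d\mu(y)$ is bi-Lipschitz on $\mathcal K$ and sends this family into a $d$-dimensional affine space. So Assumption 1 holds with $K_0=K_0(d,B)$.

**Assumption 2** (smoothness $\beta\ge1$). The variable $\xi$ is uniform on the torus $(\mathbb R/2\pi\mathbb Z)^d$. The map $\xi\mapsto p_\xi\in L^\infty(\mu\otimes\mu)$ has $C^\beta$ norm at most $B$, and
$$
\|p_\xi-p_{\xi'}\|\ge|\xi-\xi'|/B,\qquad \|q_\xi-q_{\xi'}\|_{L^1}\le B|\xi-\xi'|.
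$$

Here $C^\beta$ means that the derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$. Assumption 2 implies Assumption 1. Neither $\Theta$ nor the map $\xi\mapsto p_\xi$ is known.

For estimation, take $\mathcal X=[0,1]^{d_0}$ with Lebesgue measure and require every $q$ and $p$ to be $B$-Lipschitz. Let $\mathfrak M_*$ and $\mathfrak M_\beta$ be the classes of such populations satisfying Assumptions 1 and 2, respectively. We solve the min-max problem of Yatracos (1985),
$$
\widehat M=\arg\min_{M\in\mathcal G}\ \max_{A\in\mathcal H}\Big|M_T(A)-\frac1n\sum_{i=1}^n\mathbf 1\{(X_{i,0},\dots,X_{i,T})\in A\}\Big|. \tag{3}
$$
Here $\mathcal G$ is a finite net of the class, specified in Appendix A.4. The discriminators $\mathcal H$ are the sets on which the $T$-step density of one member of $\mathcal G$ exceeds that of another. We then generate from $\widehat M$ as described above.

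Throughout, $c$ and $C$ are positive constants depending only on the fixed parameters of the assumptions in force.

## 3 Convergence analysis for lag-1 panels

For $0\le\epsilon<1$, put
$$
N=T\min\{T,\log(1/\epsilon)\},
$$
so that $N=T^2$ when $\epsilon=0$.

### 3.1 General bounds for finite-dimensional heterogeneity

**Theorem 1.** Let two populations satisfy Assumption 1, possibly with different sets $\Theta$. If $\mathrm{TV}(M_T,M_T')\le\epsilon$, then for every $S\ge0$,
$$
\mathrm{TV}(M_{T+S},M'_{T+S})\le C\sqrt{\frac{T+S}{N}}.
$$

The theorem rests on the following construction.

**Proposition 1.** Let $\Theta$ be as in Assumption 1, let $1\le L\le cT$, and put $h=(TL)^{-1/2}$. There is a randomized statistic $(\tilde p,W)\in\Theta\times\mathbb R$ of $X_1,\dots,X_{\lfloor T/2\rfloor}$ with the following property. For each $p\in\Theta$ there are an event $G_p$ and a measure $Q_p$ on $\Theta$ such that, under the kernel $p$ and from any $X_0$:

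- (a) $\mathbb EW=1$, $\ \mathbb EW^2\le e^{CL}$, and $\mathbb E[W^2;G_p^c]\le e^{-2L}$;
- (b) $0\le\mathbb E[W;\,G_p,\ \tilde p\in A]\le Q_p(A)$ for all $A$;
- (c) $Q_p\{p':\|p'-p\|\ge th\}\le Ce^{-c\sqrt t}$ for all $t\ge0$.

**Remark 1.** An ordinary estimator of one subject's kernel generally has error of order $T^{-1/2}$. The weighted estimator gains a factor $\sqrt L$ and pays a second moment of $e^{CL}$. A panel of $n$ subjects can afford $L\asymp\min\{T,\log n\}$.

### 3.2 Bounds for smooth generators

**Theorem 2.** Let two populations satisfy Assumption 2 with $\beta>1$, and put $\gamma=\min\{1,\beta-1\}$. There is $C_0$ such that, if $\mathrm{TV}(M_T,M_T')\le\epsilon\le T^{-C_0}$, then for every $S\ge0$,
$$
\mathrm{TV}(M_{T+S},M'_{T+S})\le CN^{-\gamma/4}+C\sqrt{\frac{S}{N^\beta}}.
$$

**Remark 2.** Each population lives on a manifold of kernels. The observed window resolves the populations at scale $N^{-1/2}$, and smoothness then forces the two manifolds to lie within $CN^{-\beta/2}$ of each other. That distance gives the second term. The first term compares the distributions along the manifolds. Related geometry appears in singular deconvolution (Genovese et al., 2012) and in the interpolation inequality of Stéphanovitch et al. (2024).

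### 3.3 The minimax horizon

Put $N_n=T\min\{T,\log n\}$.

**Theorem 3.** (a) There is $C_1$ such that, for $n\ge T^{C_1}$, the generator obtained from (3) satisfies
$$
\mathcal R\le
\begin{cases}
C\sqrt{(T+S)/N_n}&\text{on }\mathfrak M_*\text{ and on }\mathfrak M_1,\\[2pt]
CN_n^{-\gamma/4}+C\sqrt{S/N_n^\beta}&\text{on }\mathfrak M_\beta,\ \beta>1.
\end{cases}
$$

(b) Let $\beta\ge1$, and let $B$ be large enough in terms of $d$ and $\beta$. For all $n\ge2$ and $S\ge1$, every generator satisfies
$$
\sup_{\mathfrak M_\beta}\mathcal R\ge1-C\big(N_n^\beta/S\big)^{1/5}-2/n.
$$
If $B$ and $K_0$ are large enough, the same bound with $\beta=1$ holds on $\mathfrak M_*$.

Thus, as $T\to\infty$ with $n\ge T^{C_1}$, the minimax risk passes from zero to one at the horizon (2). No logarithmic factor separates the two bounds. The exponent $C_1$ grows with the image dimension $d_0$, whereas Theorems 1 and 2 involve the state space only through their assumptions. We make no claim that (3) can be computed efficiently.

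Some restriction on the dimension of the heterogeneity is necessary.

**Proposition 2.** There is an absolute integer $A$ such that, for every $T$, there are two populations on a finite space with $B=2$, $M_T=M_T'$ and $\mathrm{TV}(M_{AT},M'_{AT})\ge1/2$.

## 4 Generalizations to lag-k time series

Suppose each subject has a lag-$k$ transition density $p(x_1,\dots,x_k,y)\in[1/B,B]$, and let $q\le B$ be the density of the first $k$ images. Read Assumptions 1 and 2 with norms taken over $\mu^{\otimes(k+1)}$.

**Corollary 1.** Theorems 1 and 2 hold for lag-$k$ populations, with constants that also depend on $k$.

To see this, group the images into consecutive blocks of $k$. The blocks form a lag-1 chain whose transition density is a product of $k$ copies of $p$, and so lies in $[B^{-k},B^k]$. The map from $p$ to this density is polynomial and Lipschitz in $L^2$. Its inverse is also Lipschitz, because $p$ is recovered by integrating out the last $k-1$ images. Both assumptions therefore pass to the block chain.

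## 5 Further generalizations to chains without mixing

The bound $p\ge1/B$ makes each subject's chain mix rapidly. A model of disease progression need not mix at all. It may have absorbing stages, nested time scales, and transition rates that differ between subjects by many orders of magnitude. On a finite state space, none of these features shortens the horizon.

**Theorem 4.** Let $\mathcal X=\{1,\dots,m\}$, and let a population be any joint law of an initial state $X_0$ and a stochastic matrix $P$. For any two populations and any $t\ge1$,
$$
\mathrm{TV}(M_t,M_t')\le C_m\Big(\frac t{T^2}\Big)^{1/6}+C_{m,T,t}\,\mathrm{TV}(M_T,M_T').
$$
Conversely, for $m\ge3$ there are two populations with $M_T=M_T'$ and $\mathrm{TV}(M_t,M_t')\ge1-CT^2/t$ for all $t$.

Fix $T$ and fit a population whose $T$-step law is closest to the empirical law. As $n\to\infty$, the risk of the resulting generator has limit superior at most $2C_m((T+S)/T^2)^{1/6}$, uniformly over populations.

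**Remark 3.** This is the regime of Section 5.2 of Li, Wu and Feng (2024). For finite state spaces, Theorem 4 needs neither their common transition law nor their condition $\int p_{X_{T+s}}^2/p_{X_{T-1}}<\infty$. We do not determine the sharp dependence on $n$ without mixing.

## Appendix A. Proofs

We prove Proposition 1, Theorems 1–3, Proposition 2 and Theorem 4, in that order. Three supporting lemmas are in A.7. For $p\in\mathcal K$, let $\pi_p$ be the stationary density and put $\nu_p(x,y)=\pi_p(x)p(x,y)$.

### A.1 Proof of Proposition 1

Put $\ell=\lfloor T/(K_1L)\rfloor$ and $R=\ell^{-1/2}$, where the large constant $K_1$ is chosen below. The condition $L\le cT$ ensures $\ell\ge1$. Let $\hat p_0$ be the estimator of Lemma 2, which uses the first quarter of the path. Put $\rho_0=\|\hat p_0-p\|$ and $G_p=\{\rho_0\le R\}$.

**Weighted tosses.** Start with $W=1$. To *toss* a pair $(p_0,p_1)$, compute the statistic $V$ of Lemma 3 on the next unread part of the path, draw a uniform sign $s$, and multiply $W$ by $1+sV$. This factor has conditional mean $1$ and conditional second moment $1+\mathbb EV^2$.

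Under the weight, a toss moves from the current state $x$ to the pair (sign, new state) according to the kernel
$$
\mathbb E_x\Big[\tfrac12(1+sV);\ X_\tau\in dy\Big].
$$
Its total mass is one. By Lemma 3(ii), it is a probability kernel when $\|p-p_0\|\le4R$. Under this kernel, $s$ has mean $\mathbb E_xV$.

**Refinement.** Let $b$ and $\delta$ be the constants of Lemma 3. Put $J=\lceil\log_2L\rceil$ and $r_j=2^{-j}R$. For $j=0,\dots,J-1$, do the following.

1. Choose a $(\delta r_j/4)$-net inside $\{p'\in\Theta:\|p'-\hat p_j\|\le r_j\}$, of size at most $C$.
2. Toss each pair $(p_0,p_1)$ of net points at distance $\Delta\ge r_j/4$ exactly $k_j=\lceil8b^{-2}2^{(J-j)/2}\rceil$ times. Declare $p_1$ the winner if the average sign exceeds $3b/2$, and $p_0$ otherwise.
3. Let $\hat p_{j+1}$ be a net point that never loses, or $\hat p_j$ if there is none.

Set $\tilde p=\hat p_J$. It takes finitely many values. Every net point used lies within $2R$ of $\hat p_0$.

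**Length and second moment.** The sum of $R/\Delta$ over all tosses is at most $C\sum_jk_j2^j\le CL$. By Lemma 3, the tosses read at most $C\ell L$ transitions, and
$$
\mathbb E[W^2\mid\hat p_0]\le\exp\{CL(1+\rho_0/R)\}.
$$
These constants, and those of Lemma 2, do not depend on $K_1$. For large $K_1$ the tosses therefore fit in the second quarter of the path. Since $TR^2\ge K_1L$, Lemma 2 also gives
$$
\mathbb E[W^2;G_p^c]\le\sum_{i\ge1}e^{CL(2+i)}\,Ce^{-cK_1Li^2}\le e^{-2L}
$$
for large $K_1$. This proves (a).

**Accuracy.** On $G_p$ every toss is a probability kernel, so the weighted procedure is an ordinary random experiment.

Suppose $\|\hat p_j-p\|\le r_j$. The net point $p_*$ nearest to $p$ is within $\delta\Delta$ of $p$ for every tossed distance $\Delta$. By Lemma 3(iii) and Azuma's inequality, $p_*$ wins all its contests except with weighted probability $C\exp(-2^{(J-j)/2})$. In that case any point that never loses is within $r_j/4$ of $p_*$, so $\|\hat p_{j+1}-p\|\le r_{j+1}$.

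If the first $j$ stages succeed, then $\|\tilde p-p\|\le3r_j$, whatever happens later. Hence, for $0\le j\le J$, the weighted probability of $G_p\cap\{\|\tilde p-p\|>3r_j\}$ is at most $C\exp(-2^{(J-j)/2})$. For $j=0$ it is zero. Also $r_J\le R/L\le Ch$.

Consequently $Q_{p,x}(A)=\mathbb E[W;G_p,\tilde p\in A\mid X_1=x]$ is a subprobability measure satisfying (c), uniformly in $x$. Since $X_1$ has density at most $B$, the measure $Q_p=B\int Q_{p,x}\,d\mu(x)$ satisfies (b) and (c). ∎

### A.2 Proof of Theorem 1

Apply Proposition 1 to $\Theta\cup\Theta'$ with $L=c_0\min\{T,\log(1/\epsilon)\}$ and $c_0$ small, so that $h\asymp N^{-1/2}$. If $L<1$, the theorem is trivial.

For any randomized statistic $f$ of $X_0,\dots,X_T$ with second moments at most $Ce^{CL}$, Cauchy–Schwarz gives
$$
|\mathbb Ef-\mathbb E'f|\le\sqrt{2\epsilon\,(\mathbb Ef^2+\mathbb E'f^2)}\le Ce^{-L}. \tag{4}
$$

Let $F(x,p)$ satisfy $|F|\le1$ and $\int|F(x,p)-F(x,p')|\,d\mu(x)\le K\|p-p'\|$. Take $f=WF(X_0,\tilde p)$. By (a) and (b),
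$$
\big|\mathbb E[f\mid X_0,p]-F(X_0,p)\big|\le\int|F(X_0,p')-F(X_0,p)|\,Q_p(dp')+2e^{-L}.
$$
Average over $X_0$, using $q\le B$ and (c). Together with (4), this yields
$$
|\mathbb EF(X_0,p)-\mathbb E'F(X_0,p)|\le C(Kh+e^{-L}). \tag{5}
$$

Now let $F(x,p)$ be the probability of a given event for the path up to time $T+S$, started at $x$. Lemma 1(c) allows $K=B\sqrt{T+S}$. Since $e^{-L}\le L^{-1/2}\le Kh$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Keep $L$ and $h$ from A.2, decreasing $c_0$ when needed. We may assume that $T$ is large, so that $h$ is small. Since $h\ge1/T$, a large $C_0$ gives $e^{-L}\le h^{2\beta+d+1}$.

By Lemma 1(b), we may identify $p$ with $\nu_p$, which changes only constants. The two populations are then carried by manifolds $\Sigma$ and $\Sigma'$ in $L^2(\mu\otimes\mu)$, with bi-Lipschitz $C^\beta$ parametrizations $\nu_\xi$ and $\nu'_\xi$.

**Step 1: local moments.** Let $\Psi(\nu)\ge0$ be a polynomial of degree at most $2\lceil\beta\rceil$, with bounded coefficients, in $d+1$ functionals $\langle\nu,u_i\rangle$ with $\|u_i\|\le1$. We claim that, for any $\nu_*$,
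$$
\int_{\|\nu-\nu_*\|\le h}\Psi\,d\Pi'\le C\int e^{-c\sqrt{\|\nu-\nu_*\|/h}}\,\Psi\,d\Pi+Ch^{2\beta+d+1}. \tag{6}
$$
The same bound holds with $\Pi$ and $\Pi'$ exchanged.

Estimate each monomial of $\Psi$ by a product of terms $u_i(X_t,X_{t+1})$. Choose the times in the second half of the path, separated from each other and from $T/2$ by $cT$. Let $U$ be the resulting estimate of $\Psi$.

Given the first half of the path, Lemma 1(a) shows that the joint density of these pairs is bounded, and is uniformly within $Ce^{-cT}$ of a product of copies of $\nu$. So $U$ has conditional mean $\Psi(\nu)+O(e^{-cT})$ and bounded conditional second moment.

Take $f=WU\,\mathbf 1\{\|\nu_{\tilde p}-\nu_*\|\le K_2h\}$, with $K_2$ a large constant. For small $c_0$, Proposition 1(a) gives
$$
\mathbb E[f\mid X_0,p]=\omega\,\Psi(\nu_p)+O(e^{-L}),\qquad
\omega=\mathbb E\big[W;G_p,\ \|\nu_{\tilde p}-\nu_*\|\le K_2h\ \big|\ X_0,p\big].
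$$
By (b) and (c), $0\le\omega\le C\exp(-c\sqrt{\|\nu_p-\nu_*\|/h})$. By (a)–(c), $\omega\ge1/2$ when $\|\nu_p-\nu_*\|\le h$. Applying (4) to $f$ proves (6).

**Step 2: common coordinates.** Take $\Psi=1$ and $\nu_*\in\Sigma'$. The left side of (6) is at least $ch^d$, so $\nu_*$ is within $\sqrt h$ of $\Sigma$. Likewise, every point of $\Sigma$ is within $\sqrt h$ of $\Sigma'$.

Fix $\xi_0$ and let $\mathcal T$ be the tangent space of $\Sigma$ at $\nu_{\xi_0}$. Let $z(\nu)\in\mathbb R^d$ be the orthogonal projection of $\nu-\nu_{\xi_0}$ on $\mathcal T$, in orthonormal coordinates. Choose $\xi_0'$ with $\|\nu'_{\xi'_0}-\nu_{\xi_0}\|\le\sqrt h$.

For a unit vector $v$ and $t=h^{1/4}$, the point $\nu'_{\xi_0'+tv}$ is within $\sqrt h$ of some $\nu_\xi$, and necessarily $|\xi-\xi_0|\le Ct$. Taylor expansion gives
$$
t\,\partial_v\nu'_{\xi_0'}=(\partial\nu_{\xi_0})(\xi-\xi_0)+O(t^{1+\gamma}+\sqrt h).
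$$
Hence $\partial_v\nu'_{\xi_0'}$ is within $Ch^{\gamma/4}$ of $\mathcal T$, while its norm is at least $c$. The derivatives of $\xi\mapsto z(\nu_\xi)$ at $\xi_0$ and of $\xi\mapsto z(\nu'_\xi)$ at $\xi_0'$ therefore have bounded inverses.

The inverse function theorem gives a constant $r_1>0$ and maps $\Gamma,\Gamma'$ from $\{|z|<r_1\}$ into $\Sigma,\Sigma'$ with the following properties.

- They have bounded $C^\beta$ norm, and $z\circ\Gamma$ and $z\circ\Gamma'$ are the identity.
- Their images contain all points of $\Sigma$ and $\Sigma'$, respectively, within $r_1$ of $\nu_{\xi_0}$. This uses the lower Lipschitz bound in Assumption 2.
- On these images, $\Pi$ and $\Pi'$ have densities $a(z)$ and $a'(z)$ that are $\gamma$-Hölder and lie between $c$ and $C$.

Choose a constant $r_2\le r_1/2$ such that $\Gamma(z)$ and $\Gamma'(z)$ are within $r_1/2$ of $\nu_{\xi_0}$ whenever $|z|\le r_2$.

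**Step 3: distance between the manifolds.** Fix $|z_0|\le r_2$ and a unit vector $u\in L^2(\mu\otimes\mu)$. Let $\vartheta$ and $\vartheta'$ be the Taylor polynomials of degree $\lceil\beta\rceil-1$ at $z_0$ of $\langle\Gamma,u\rangle$ and $\langle\Gamma',u\rangle$. Put
$$
\nu_*=\Gamma'(z_0),\qquad \Psi(\nu)=\big(\langle\nu,u\rangle-\vartheta(z(\nu))\big)^2.
$$
On $\Sigma$ we have $\Psi\le C\|\nu-\nu_*\|^{2\beta}$. This follows from Taylor's theorem within distance $r_1/2$ of $\nu_*$, and from boundedness elsewhere. A ball of radius $r$ has $\Pi$-mass at most $Cr^d$. So the right side of (6) is at most $Ch^{2\beta+d}$.

Applying Taylor's theorem to $\Gamma'$ on the left side of (6), we obtain
$$
\int_{|z-z_0|\le ch}(\vartheta'-\vartheta)^2\,dz\le Ch^{2\beta+d}.
$$
Rescale the ball and use the equivalence of norms on polynomials of bounded degree. This gives $|\vartheta'(z_0)-\vartheta(z_0)|\le Ch^\beta$. Since $u$ and $z_0$ were arbitrary,
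$$
\sup_{|z|\le r_2}\|\Gamma(z)-\Gamma'(z)\|\le Ch^\beta. \tag{7}
$$

**Step 4: total variation.** Take a Lipschitz partition of unity on $\Sigma\cup\Sigma'$ with at most $C$ members, each supported in a ball of radius $r_2$ centered on $\Sigma$. Fix a member $\chi$ and use the coordinates of its center. Define
$$
A(z,x)=\chi(\Gamma(z))\,a(z)\,q_z(x),
$$
where $q_z$ is the corresponding baseline density. Define $A'$ likewise, and extend both by zero. They are bounded, and they are $\gamma$-Hölder as maps from $z$ into $L^1(\mu)$.

Let $F$ be the probability of a path event, as in A.2. By (7) and Lemma 1(c),
$$
|\mathbb E\chi F-\mathbb E'\chi F|\le C\sqrt{T+S}\,h^\beta+\|A-A'\|_{L^1}.
$$

Let $\sigma(z,x)$ be the convolution in $z$ of $\operatorname{sign}(A-A')$ with a smooth, even probability density of width $\sqrt h$. Then
$$
\|A-A'\|_{L^1}\le Ch^{\gamma/2}+\iint\sigma\,(A-A')\,dz\,d\mu.
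$$
The last integral equals $\mathbb EF_1-\mathbb E'F_1$ for $F_1(x,\nu)=\chi(\nu)\sigma(z(\nu),x)$. This function is $Ch^{-1/2}$-Lipschitz in $\nu$, so (5) bounds the integral by $C\sqrt h$.

Summing over $\chi$ gives
$$
\mathrm{TV}(M_{T+S},M'_{T+S})\le Ch^{\gamma/2}+C\sqrt{T+S}\,h^\beta.
$$
Finally, $\sqrt T\,h^\beta\le h^{\beta-1}\le h^{\gamma/2}$. ∎

### A.4 Proof of Theorem 3

**(a)** Let $0<\delta<1$. Split $\Theta$ into at most $(CT/\delta)^C$ cells of diameter at most $\delta/T$, and replace each kernel by a fixed member of its cell. By Lemma 1(c), this changes $M_T$ by at most $C\delta$.

The result is a finite mixture whose components have $B$-Lipschitz kernels and baseline densities. Bounded Lipschitz functions on $[0,1]^{2d_0}$ have sup-norm entropy at most $Cr^{-2d_0}$ at scale $r$. Rounding the components and the mixture weights shows that the $T$-step laws of the class have a $\delta$-net $\mathcal G$ in total variation, inside the class, with
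$$
\log|\mathcal G|\le(CT/\delta)^{C_2}.
$$

The estimator (3) satisfies $\mathbb E\,\mathrm{TV}(\widehat M_T,M_T)\le3\delta+C\sqrt{\log(2|\mathcal G|)/n}$ (Yatracos, 1985; Devroye and Lugosi, 2001). Take $\delta=n^{-1/(4C_2)}$. For large $C_1$, Markov's inequality gives $\mathrm{TV}(\widehat M_T,M_T)\le n^{-c}\le T^{-C_0}$, except with probability $Cn^{-c}$.

Replacing the $T$-step marginal of $\widehat M_{T+S}$ by $M_T$ changes that law by $\mathrm{TV}(\widehat M_T,M_T)$. Hence $\mathcal R\le2\,\mathbb E\,\mathrm{TV}(\widehat M_{T+S},M_{T+S})$. Apply Theorems 1 and 2 with $\epsilon=n^{-c}$. For large $C_1$, the exceptional probability is absorbed in the stated bounds.

**(b)** Let $\phi_j(y)=\sqrt2\cos(\pi jy_1)$. For a large constant $C_3$ and a small constant $c_1$, put
$$
K=\min\{T+1,\lceil C_3\sqrt{T\log n}\rceil\},\qquad a=c_1K^{-\beta}.
$$
For $\alpha\in[0,2\pi)$, take $q\equiv1$ and
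$$
p^\alpha_\xi(x,y)=1+c_1\sum_{j=1}^d\big(\cos\xi_j\,\phi_{2j-1}(y)+\sin\xi_j\,\phi_{2j}(y)\big)+a\cos(K\xi_1+\alpha)\,\phi_{2d+1}(y).
$$
These populations belong to $\mathfrak M_\beta$ for all $K$ and $\alpha$, once $B$ is large.

*The observed window hides $\alpha$.* Replace $a\cos(K\xi_1+\alpha)$ by a free variable $v\in[-a,a]$, and average the $T$-step density over $\xi_2,\dots,\xi_d$. The result is a trigonometric polynomial $\sum_{|j|\le T}e^{ij\xi_1}\Phi_j(v)$ with coefficients in $L^1$.

Give $\xi_1$ an imaginary part $w\in[-1,1]$. The real part of the one-step density is at least $1/2$ and integrates to one, and its imaginary part is $O(w)$. Its $L^1$ norm is therefore at most $1+Cw^2$. Shifting the contour gives
$$
\|\Phi_j(v)\|_{L^1}\le\inf_{0\le w\le1}e^{-|j|w+CTw^2}\le e^{-cj^2/T}.
$$

Now substitute $v=a\cos(K\xi_1+\alpha)$ and average over $\xi_1$. By periodicity, only the terms with $K\mid j$ survive. The term $j=0$ is a probability law $\overline M$ that does not depend on $\alpha$. Thus
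$$
\|M_T^\alpha-\overline M\|_{L^1}\le2\sum_{1\le i\le T/K}e^{-ci^2K^2/T}\le n^{-2}.
$$
The law of all the data is within $2/n$ of $\overline M^{\otimes(n+1)}$.

*The future depends on $\alpha$.* From $S$ future images, let $\hat\xi$ be the argument of the sample mean of $\phi_1+i\phi_2$, and let $\hat v$ be the sample mean of $\phi_{2d+1}$. They estimate $\xi_1$ and $v$ with mean squared error at most $C/S$. Define
$$
A_\alpha=\{|\hat v/a-\cos(K\hat\xi+\alpha)|\le s\}.
$$
Under population $\alpha$, the true future lies in $A_\alpha$ with probability at least $1-CK^{2\beta}/(Ss^2)$. Any fixed sequence lies in $A_\alpha$ for at most a fraction $C\sqrt s$ of the values of $\alpha$.

The risk of any generator, averaged over $\alpha$, is therefore at least
$$
1-CK^{2\beta}/(Ss^2)-C\sqrt s-2/n.
$$
Take $s=(K^{2\beta}/S)^{2/5}$ and use $K^2\le CN_n$. The claim for $\mathfrak M_*$ follows from the case $\beta=d=1$. ∎

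### A.5 Proof of Proposition 2

Let $K=AT$ and $\mathcal X=\{1,\dots,K\}\times\{\pm1\}$, with $\mu$ uniform and $q\equiv1$. Given $\theta\in\{\pm1\}^K$, let the observations $(j_t,s_t)$, $t\ge1$, be independent with density $1+s\theta_j/2$.

In the first population, $\theta$ is uniform on the cube. In the second, $\theta$ is uniform on a set $\mathcal C$ on which any $T$ coordinates are independent and uniform. The Gilbert–Varshamov bound for linear codes provides such a set with $|\mathcal C|\le2(eA)^T$. Then $M_T=M_T'$.

Consider the event $\max_{\theta'\in\mathcal C}\sum_{t=1}^Ks_t\theta'_{j_t}\ge K/4$. By Hoeffding's inequality, it has probability at least $1-e^{-K/32}$ in the second population.

In the first population, condition on all pairs $(j_t,s_t\theta_{j_t})$, which are independent of $\theta$. Let $n_j$ count the occurrences of $j$. With probability at least $0.9$ we have $\sum_jn_j^2\le20K$. Hoeffding's inequality in $\theta$ and a union bound then bound the probability of the event by $0.1+2(eA)^Te^{-K/640}$. Take $A$ large. ∎

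### A.6 Proof of Theorem 4

Constants here depend only on $m$. Let $\delta$ be small and put $H=t/\delta$. Kill the chain with probability $1/H$ before each transition. It survives $t$ steps with probability at least $1-\delta$.

Let $\mathcal V_l(x,y)$ be the linear span of the monomials $P_{x_0x_1}\cdots P_{x_{j-1}x_j}$ with $x_0=x$, $x_j=y$ and $0\le j\le l$. For each initial state $x$ and each event $A$ up to time $t$, we construct
$$
w\in\sum_y\mathcal V_l(x,y),\qquad l\le C\delta^{-3}\sqrt t,\qquad \sup_P|w(P)-\mathbb P_{x,P}(A)|\le C\delta. \tag{8}
$$

This suffices. Take $\delta=C(t/T^2)^{1/6}$, so that $l\le T$. If this $\delta$ is not small, the theorem is trivial. Otherwise $\mathbb E[\mathbf 1\{X_0=x\}w(P)]$ is a linear function of $M_T$, and there are finitely many pairs $(x,A)$.

**Step 1: routines.** A *routine* from $x$ of length $l$ is a finite set of outcomes $o$, each with an end state $y_o$ and a weight $w_o\in\mathcal V_l(x,y_o)$. We require $w_o(P)\ge0$ and $\sum_ow_o(P)\le1$ for every stochastic $P$.

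For fixed $P$, regard a routine as a random experiment that fails with the missing probability. A routine may be followed by a second one, started at the end state and chosen according to the outcome. The combination is again a routine, and the lengths add. We use two polynomial constructions from Brassard et al. (2002).

*Measurement.* Suppose $g\in\mathcal V_l(x,x)$ takes values in $[0,1]$, and write $g=\sin^2\varphi$. Let $F_D(u)=\sin^2(Du)/(D\sin u)^2$. The weights
$$
\tfrac12\{F_D(\pi j/D-\varphi)+F_D(\pi j/D+\varphi)\},\qquad 0\le j<D,
$$
are nonnegative polynomials in $g$ of degree less than $D$, and they sum to one. They form a routine of length $lD$ that ends at $x$. On outcome $j$, report $\hat g=\sin^2(\pi j/D)$. By the quadratic decay of $F_D$, except with probability $C\delta$,
$$
\max\big\{|\sqrt{\hat g}-\sqrt g|,\ |\sqrt{1-\hat g}-\sqrt{1-g}|\big\}\le\frac1{\delta D}. \tag{9}
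$$

*Amplification.* For $0<\hat e\le1$, put $D'=\lceil\pi/(2\sqrt{\hat e})\rceil$ and
$$
\Phi_{\hat e}(e)=\cos^2\!\Big(D'\arcsin\Big(\sqrt{e/\hat e}\,\sin\frac{\pi}{2D'}\Big)\Big).
$$
This is a polynomial in $e$ of degree $D'\le3/\sqrt{\hat e}$. It maps $[0,1]$ into $[0,1]$ and equals one at zero. Its cosine factor vanishes at $e=\hat e$, so the mean value theorem gives
$$
\Phi_{\hat e}(e)\le\pi^2\big(\sqrt{e/\hat e}-1\big)^2\qquad(0\le e\le3\hat e/2). \tag{10}
$$

**Step 2: decomposing a path.** The following is a pathwise form of state elimination (Grassmann et al., 1985). Let $\Lambda=(j_1,\dots,j_r)$ be a list of distinct states. A *$\Lambda$-run* starts at $j_r$ and continues until the chain leaves $\{j_1,\dots,j_r\}$ or is killed.

For $r=1$, a *$\Lambda$-attempt* is one step of the killed chain. For $r\ge2$, put
$$
\Lambda'=(j_1,\dots,j_{r-2},j_r),\qquad\Lambda''=(j_1,\dots,j_{r-1}).
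$$
A $\Lambda$-attempt is then a $\Lambda'$-run, followed by a $\Lambda''$-run if the first run exits to $j_{r-1}$. Call an attempt a *loop* if it returns alive to $j_r$. A $\Lambda$-run consists of independent attempts up to the first that is not a loop.

Define *types* recursively. The type of a one-step attempt is its next state, or "killed". The type of a run is the type of its last attempt. The type of any other attempt is the list of the types of its one or two runs. There are at most $C$ types, and a type determines where the piece ends and whether it is killed.

Let $G_\Lambda$ be the law of the type of an attempt. Let $e_\Lambda$ be the probability that an attempt is not a loop, and $\kappa_\Lambda\le e_\Lambda$ the probability that it is killed. A run is killed with probability $\kappa_\Lambda/e_\Lambda$. Hence
$$
\kappa_{(j)}=1/H,\qquad\kappa_\Lambda\ge\kappa_{\Lambda'}/e_{\Lambda'}. \tag{11}
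$$

The *table* of $\Lambda$ is the law $G_\Lambda$ with all non-loop types merged into one symbol, "stop". Given its type, a run can be filled in from the tables alone. Draw loop types until "stop" appears, append the given type, and fill in the constituent runs recursively. By the strong Markov property, this reproduces the conditional law of the run.

**Step 3: routines for runs.** To each *admissible* list we attach an attempt routine, an estimated table, a number $\tau_\Lambda$ and a run routine.

A list of length one is admissible. Its attempt routine is one killed step, and we put $\sigma_\Lambda=1$. A longer list is admissible if $\Lambda'$ and $\Lambda''$ are admissible and $\tau_{\Lambda''}\le\tau_{\Lambda'}$. Its attempt routine composes their run routines, and we put $\sigma_\Lambda=\tau_{\Lambda'}$.

Let $w_o$ be the weights of the attempt routine, and put $\tilde e=1-\sum_{o\text{ loop}}w_o$. Measure each loop weight, and also their sum, with
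$$
D=\lceil\delta^{-5/2}\sqrt{H/\sigma_\Lambda}\rceil.
$$
This gives an estimate $\hat e$ of $\tilde e$ and, after normalization, an estimated table. Put $\tau_\Lambda=\sigma_\Lambda/\hat e$, and declare failure if $\tau_\Lambda>2^mH$. The run routine gives each non-loop type the weight
$$
\frac{1-\Phi_{\hat e}(\tilde e)}{\tilde e}\,w_o.
$$
The fraction is a polynomial in $\tilde e$, and the non-loop weights sum to at most $\tilde e$. So this is a routine.

By induction and admissibility, the run routine has length at most $6^r\sqrt{\tau_\Lambda}$, and the attempt routine has length at most $C\sqrt{\sigma_\Lambda}$. Thus every measurement and every run routine has length at most $C\delta^{-5/2}\sqrt H$.

Suppose all measurements satisfy (9). We prove three claims by induction on $r$.

1. $\tau_\Lambda\le2^rH\kappa_\Lambda/e_\Lambda$. In particular, no failure is declared.
2. The weights of each attempt or run routine are at most the true type probabilities. The missing mass is at most $C\delta^3$ times the probability that the attempt or run is killed.
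3. The squared Hellinger distance between the estimated and true tables is at most $C\delta^3\kappa_\Lambda$.

Claim 2 is exact for a one-step attempt. For a longer attempt, let $u$ be the probability that the $\Lambda'$-run exits to $j_{r-1}$. The missing mass is at most that of the first run plus $u$ times that of the second. The killing probability is the same combination of the two killing probabilities. So Claim 2 holds for attempts.

By (11) and induction, $\sigma_\Lambda\le2^{r-1}H\kappa_\Lambda$. The errors in (9) are therefore at most $C\delta^{3/2}\sqrt{\kappa_\Lambda}$. Claim 2 for attempts gives the same bound on $|\sqrt{w_o}-\sqrt{G_\Lambda(o)}|$ and on $|\sqrt{\tilde e}-\sqrt{e_\Lambda}|$. This proves Claim 3.

Since $\kappa_\Lambda\le e_\Lambda$ and $\delta$ is small, the numbers $e_\Lambda$, $\tilde e$ and $\hat e$ agree within a factor $3/2$. This proves Claim 1.

Finally, $e_\Lambda\le\tilde e\le e_\Lambda+C\delta^3\kappa_\Lambda$, and (10) gives $\Phi_{\hat e}(\tilde e)\le C\delta^3\kappa_\Lambda/e_\Lambda$. The run weights are thus at most $G_\Lambda(o)/e_\Lambda$, and their sum is at least $1-C\delta^3\kappa_\Lambda/e_\Lambda$. This proves Claim 2 for runs.

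**Step 4: simulation.** Keep a current list $(j_1,\dots,j_s)$, initially empty, and a current state $i$ outside it, initially $x$. Find the smallest $r\in\{0,\dots,s\}$ such that
$$
r=s\qquad\text{or}\qquad\tau_{(j_1,\dots,j_r,i)}<\tau_{(j_1,\dots,j_{r+1})}.
$$
Each list examined in this search is admissible, because all earlier comparisons failed. Each ends in $i$, so its measurements can be made from the current state. Measure each list only once and store the result.

Replace the current list by $(j_1,\dots,j_r,i)$ and execute its run routine. Repeat until a run is killed.

Associate with a list the vector $(\tau_{(j_1)},\tau_{(j_1,j_2)},\dots)$, padded with $+\infty$. Each update strictly decreases this vector in lexicographic order. No list can recur, so there are at most $C$ runs. The whole procedure is a routine of length at most $C\delta^{-5/2}\sqrt H=C\delta^{-3}\sqrt t$.

Fill in the runs using the estimated tables. Let $w(P)$ be the probability that the procedure succeeds and produces a path of at least $t$ steps that lies in $A$. Given the outcomes of the routines, filling in does not involve $P$. Hence $w$ lies in the space required by (8).

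**Step 5: the error.** Fix $P$. The measurement law for a list depends only on the results for the shorter lists from which it is built. We may therefore draw all measurement results in advance. Except with probability $C\delta$, they all satisfy (9). Condition on such results.

The rule of Step 4 then also cuts a true killed path into at most $C$ runs. By Claim 2, the simulated and true sequences of run types can be coupled to agree, except with probability $C\delta^3$.

When the true tables are used, the number of draws from table $\Lambda$ equals the number of $\Lambda$-attempts. These attempts are disjoint pieces of the path, begin at stopping times, and are each killed with probability $\kappa_\Lambda$. Their expected number is at most $1/\kappa_\Lambda$. So their number exceeds $1/(\delta\kappa_\Lambda)$ with probability at most $\delta$.

By Claim 3 and subadditivity of squared Hellinger distance, the first $\lfloor1/(\delta\kappa_\Lambda)\rfloor$ draws from the true and estimated tables can be coupled with error at most $C\delta$. Summing over the lists and adding the probability of early killing proves (8).

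**The converse.** Fix $X_0$, and let later observations be independent given the subject. Draw their law uniformly from the vertices of a regular $(T+1)$-gon inscribed in a fixed circle in the simplex. For the second population, rotate the polygon by $\pi/(T+1)$.

A $T$-step path probability is a trigonometric polynomial of degree at most $T$ in the angle, so $M_T=M_T'$. The two vertex sets are at distance at least $c/T$. By Chebyshev's inequality, the empirical frequencies of $t$ observations identify the polygon with error probability at most $CT^2/t$. ∎

### A.7 Additional lemmas

**Lemma 1.** Let $p,p'\in\mathcal K$.

- (a) $1/B\le\pi_p\le B$, and the $j$-step density satisfies $|p^{(j)}(x,y)-\pi_p(y)|\le B(1-1/B)^{j-1}$.
- (b) $\|\nu_p-\nu_{p'}\|\asymp\|p-p'\|$. Under Assumption 2, $\xi\mapsto\nu_{p_\xi}$ has $C^\beta$ norm at most $C$.
- (c) The total variation distance between the laws of the $t$-step paths from $x$ under $p$ and $p'$ has $\mu$-average at most $B\sqrt t\,\|p-p'\|$.

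*Proof.* Part (a) follows from Doeblin's coupling and one further step.

For (b), define $(\mathcal L_pf)(y)=\int f(x)(p(x,y)-1/B)\,d\mu(x)$. On both $L^2$ and $L^\infty$, $\|\mathcal L_p^j\|\le B(1-1/B)^{j-1}$. Moreover $\pi_p=(I-\mathcal L_p)^{-1}(1/B)$, and $\mathcal L_p$ is affine in $p$. This gives the smoothness claim. The resolvent identity gives $\|\pi_p-\pi_{p'}\|\le C\|p-p'\|$, and hence the upper bound on $\|\nu_p-\nu_{p'}\|$. The reverse bound follows from $p=\nu_p/\pi_p$, since $\pi_p$ is a marginal of $\nu_p$.

For (c), start both chains from $\mu$. Each step contributes at most $B^2\|p-p'\|^2$ to the Kullback–Leibler divergence. Apply Pinsker's inequality. ∎

**Lemma 2.** Let $\Theta$ be as in Assumption 1, $T\ge24$ and $T^{-1/2}\le R\le1$. There is a finite-valued estimator $\hat p_0\in\Theta$, based on $X_1,\dots,X_{\lfloor T/4\rfloor}$, such that for all $p\in\Theta$ and $r\ge R$,
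$$
\mathbb P(\|\hat p_0-p\|>r\mid X_1)\le Ce^{-cTr^2}.
$$

*Proof.* Take a maximal $\delta_1R$-separated subset of $\Theta$, with $\delta_1$ small. Maximize $\prod_ip'(X_{2i},X_{2i+1})$ over this set, using the available pairs with $i\ge1$.

Let $p_*$ be the net point nearest to $p$, and let $p'$ be a net point with $\Delta=\|p'-p_*\|\ge R/2$. For each $x$, integrating over $y$,
$$
\int p\sqrt{p'/p_*}=\int\sqrt{p'p_*}+\int(p-p_*)\big(\sqrt{p'/p_*}-1\big).
$$
Given $X_{2i-1}$, the density of $X_{2i}$ lies in $[1/B,B]$. So each square-root likelihood ratio has conditional mean at most $1-c\Delta^2+C\delta_1R\Delta\le1-c\Delta^2/2$. By Markov's inequality, $p'$ has likelihood at least that of $p_*$ with probability at most $e^{-cT\Delta^2}$.

At most $(C2^ir/R)^C$ net points lie within $2^ir$ of $p_*$. Sum over dyadic shells beyond $r/2$, using $r/R\le r\sqrt T$. ∎

**Lemma 3.** There are constants $b,\delta\in(0,1)$ and $C$, depending only on $B$, with the following property. Let $\ell\ge1$ be an integer, $R=\ell^{-1/2}$, and $p_0,p_1\in\mathcal K$ with $0<\Delta=\|p_1-p_0\|\le2R$. There is a randomized statistic $V$ of $X_0,\dots,X_\tau$, where $\tau\le C\ell R/\Delta$ is independent of the chain, such that for every $p\in\mathcal K$ and every starting state, with $\rho=\|p-p_0\|$:

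- (i) $1+\mathbb EV^2\le\exp\{C(R+\rho)/\Delta\}$;
- (ii) $|\mathbb E[V\mid X_\tau]|\le1$ if $\rho\le4R$;
- (iii) $\mathbb EV\le b$ if $\|p-p_0\|\le\delta\Delta$, and $\mathbb EV\ge2b$ if $\|p-p_1\|\le\delta\Delta$.

*Proof.* Let $\kappa$ be a small constant. In this proof, the constants in $O(\cdot)$ depend on $B$ but not on $\kappa$. Choose $j_0\ge1$ with $B(1-1/B)^{j_0-1}\le\kappa$. Put
$$
v=(p_1-p_0)/p_0,\qquad u=v/\|v\|,\qquad\zeta(p)=\langle\nu_p,u\rangle.
$$
Then $\int p_0(x,y)u(x,y)\,d\mu(y)=0$ for every $x$. Hence $\zeta(p_0)=0$ and $|\zeta(p)|\le B\rho$. Also
$$
\zeta(p_1)=\|v\|^{-1}\iint\pi_{p_1}(p_1-p_0)^2/p_0\ge\Delta/B^3.
$$
By Lemma 1(b), $\zeta$ is Lipschitz.

*The statistic.* Choose $D\equiv1\pmod4$ such that $\theta=D\kappa\Delta/R$ lies in $[\sqrt\kappa,2\sqrt\kappa]$. This is possible when $8\kappa\le\sqrt\kappa$. Let $\mathsf C_D(x)=\sin(D\arcsin x)$ be the Chebyshev polynomial, and put
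$$
\psi(z)=\big(z(2-z)\big)^D\,\mathsf C_D(z-1)=\sum_{j=D}^{3D}a_jz^j.
$$
We have $|\psi|\le1$ on $[0,2]$, and $\psi(1+x)=Dx+O(D^2x^2)$ for $D|x|\le1$. The Chebyshev recurrence gives $\bar a:=\sum_j|a_j|\le15^D$.

A *block* consists of $j_0+1$ transitions. Its *factor* is $1+\kappa Ru$, evaluated at its last transition. Draw an index $j$ with probability $|a_j|/\bar a$. Read one transition, then $j\ell$ blocks, then one more transition. Set
$$
V=\frac{\bar a\operatorname{sign}(a_j)}{2B^2}\times(\text{product of the block factors}).
$$
The bound on $\tau$ is immediate. Each factor has conditional second moment at most $1+2B\kappa R\rho+B^2\kappa^2R^2$, and there are at most $3D\ell$ factors. This proves (i).

*Its mean.* Assume $\rho\le4R$. Let $P$ and $P_u$ be the operators on $L^2(\mu)$ with kernels $p$ and $pu$. One weighted block acts as
$$
A=P^{j_0}(P+\kappa RP_u).
$$
Let $E_0f=\langle\pi_p,f\rangle\mathbf 1$. Then $\|A-E_0\|=O(\kappa)$, and the resolvent of the projection $E_0$ is bounded on the circle of radius $1/2$ about $1$. Integrating the resolvent of $A$ over that circle gives a projection $E$ with $\|E-E_0\|=O(\kappa)$. In particular, $E$ has rank one. Thus
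$$
A=\lambda E+A_1,\qquad EA_1=A_1E=0,\qquad\|A_1\|=O(\kappa).
$$
The eigenvalue $\lambda$ is real, because $A$ is real and $\lambda$ is its only spectral point inside the circle.

Since $\|P_u\mathbf 1\|_{L^1}\le\rho$, Lemma 1(a) gives $A\mathbf 1-\mathbf 1=\kappa R(\zeta(p)+O(\kappa\rho))$ pointwise. Apply $E$ to both sides and use $\|E\mathbf 1\|\ge1/2$. We obtain $\lambda=1+\kappa R(\zeta(p)+O(\kappa\rho))$, and therefore
$$
z:=\lambda^\ell=1+\frac\kappa R\big(\zeta(p)+O(\kappa\rho)\big)\in[0,2]. \tag{12}
$$

The polynomial $\psi$ has no terms of degree below $D$. So $\|\psi(A_1^\ell)\|\le(15\|A_1\|)^D=O(\kappa)$, and $\psi(A^\ell)=\psi(z)E_0+O(\kappa)$. The signed measure $\mathbb E_x[V;X_\tau\in dy]$ consequently has density
$$
\frac{\langle p(x,\cdot),\psi(A^\ell)p(\cdot,y)\rangle}{2B^2}=\frac{\psi(z)\pi_p(y)+O(\kappa)}{2B^2}. \tag{13}
$$
Its absolute value is at most $1/B$, while the density of $X_\tau$ is at least $1/B$. This proves (ii).

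If $\rho\le2\Delta$, then (12), (13) and the expansion of $\psi$ give
$$
\mathbb EV=\frac\theta{2B^2}\Big(\frac{\zeta(p)}\Delta+O(\sqrt\kappa)\Big).
$$
For small $\delta$ and $\kappa$, the bracket is at most $1/(8B^3)$ when $\|p-p_0\|\le\delta\Delta$, and at least $1/(2B^3)$ when $\|p-p_1\|\le\delta\Delta$. This proves (iii) with $b=\sqrt\kappa/(8B^5)$. ∎
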